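# Relative calibration of partially Bayes p-values at all significance levels

Claude

*Autonomous unpublished manuscript*

*Draft manuscript, January 2027*

## Abstract

Partially Bayes p-values handle many nuisance parameters by placing a nonparametric prior on their distribution. Ignatiadis and Ma showed that, if the posterior is consistent, a null p-value falls below $\alpha$ with probability $\alpha+o(1)$ as the number $n$ of tests grows. This is uninformative at the levels of order $1/n$ used in multiple testing. For Dirichlet process priors in a class of exponential family models, with a compactly supported true nuisance distribution, we prove the bound $(1+n^{-\kappa})\alpha$ for some $\kappa>0$ and all $\alpha\in[0,1]$ simultaneously. Posterior consistency is not assumed. Consequently, the Benjamini–Hochberg procedure asymptotically controls the false discovery rate with no condition on the signals. A compound version holds for fixed nuisance parameters, apart from a vanishing fraction of isolated units. For normal means with unknown variances, we also bound the two-sided calibration error by $\sqrt{\alpha/n}+1/n$, up to logarithmic factors.

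## 1 Introduction

Consider $n$ independent units, the $i$-th having a primary parameter $\theta_i$ and a nuisance parameter $\nu_i\in\mathcal V$. We wish to test $\theta_i=\theta_0$ for each $i$, and write $\mathcal H_0$ for the set of true nulls. Each unit supplies a test statistic $T_i\in\mathbb R$ and a statistic $U_i$ whose law depends on $\nu_i$ alone. Ignatiadis and Ma (2025), henceforth IM, keep the $\theta_i$ fixed and adopt the working model
$$
(T_i,U_i)\mid\theta_i,\nu_i\ \sim\ p(t,u\mid\theta_i,\nu_i),\qquad \nu_i\mid G\ \overset{\rm iid}{\sim}\ G,\qquad G\sim\Pi. \tag{1}
$$

Let $Q_\nu$ be the null law of $(T_i,U_i)$ given $\nu_i=\nu$. For a finite measure $G$, put $Q_G=\int Q_\nu\,G(d\nu)$, with $U$-marginal $F_G$, and define
$$
P^{\rm or}(t,u,G):=Q_G(|T|\ge|t|\mid U=u).
$$
The partially Bayes p-value is the null tail area of $|T_i|$ given $U_1,\dots,U_n$ under (1). By IM, Theorem 5(b′), it equals
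$$
P_i=P^{\rm or}(T_i,U_i,\widehat G_i),\qquad \widehat G_i:=\mathbb E_\Pi[G\mid U_j,\ j\ne i]. \tag{2}
$$

IM evaluate (2) in two sampling frames. In the *empirical Bayes frame* the $\nu_i$ are iid from a fixed $G^\star$, and in the *frequentist frame* they are fixed. Their main results (Theorems 10 and 13) state, respectively, that as $n\to\infty$, uniformly in $\alpha$,
$$
\mathbb P[P_i\le\alpha]=\alpha+o(1)\quad(i\in\mathcal H_0),\qquad\quad \frac1n\sum_{i\in\mathcal H_0}\mathbb P[P_i\le\alpha]\le\alpha+o(1). \tag{3}
$$
Both assume a compact nuisance space, continuity conditions, and consistency of the posterior mean of $G$. Our goal is to replace the additive error in (3) by a relative one.

### 1.1 Motivation: Vanishing significance levels

The gene expression study in IM has $n=16{,}125$ and uses the threshold $10^{-3}$. A Bonferroni threshold would be about $3\cdot10^{-6}$. Even an additive error of $n^{-1/2}\approx0.008$ exceeds both. Thus (3) cannot justify Bonferroni's method, nor the procedure of Benjamini and Hochberg (1995, BH) when signals are sparse.

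A relative bound is harder to obtain, because it concerns events too rare to have occurred in the sample. We only need to show that the posterior does not *underestimate* their probabilities, and positivity of $\widehat G_i$ makes this one-sided extrapolation possible.

### 1.2 Summary of contributions

In Section 3 we show that the posterior predictive null law dominates the true null law, on all events at once, up to a factor $1+o(1)$ (Theorem 4). We deduce
$$
\sup_{0<\alpha\le1}\ \mathbb P[P_i\le\alpha]/\alpha\ \le\ 1+n^{-\kappa}
$$
in the empirical Bayes frame (Theorem 5), false discovery rate (FDR) control for arbitrary signals (Corollary 6), and a frequentist counterpart (Theorem 7). These results allow unbounded base measures and assume nothing about the posterior. They do require an exponential family, which (3) does not.

Section 4 treats normal means. There we show that the hypotheses of IM alone do not imply a relative bound (Proposition 8), and we give nearly parametric, level-dependent rates in both frames (Theorem 10). The longer proofs are in Appendix A.

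## 2 Related work

The closest results concern *empirical* partially Bayes p-values, which replace $\widehat G_i$ by the nonparametric maximum likelihood estimator (NPMLE). For normal means, Ignatiadis and Sen (2025) approximate the oracle p-values with additive error $n^{-1/2}$, up to logarithmic factors. They prove asymptotic FDR control when signals are sufficiently dense, as do Nandy, Ling and Ignatiadis (2026) for limma-trend. Ling et al. (2025) prove asymptotic uniformity in the two-sample problem. Ling et al. (2026) obtain additive polynomial rates when the nuisance parameter is a bias, allowing unequal variances and sub-Gaussian $G^\star$. None of these bounds is relative at all levels, and by Proposition 8 no such bound holds for the NPMLE in the normal means problem.

Barber and Samworth (2026) and Ignatiadis and Roquain (2026) construct exact compound p-values by pooled randomization. These are different p-values, and they require a group invariance under the null.

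Posterior consistency with fixed latent parameters goes back to Datta (1991), and Ignatiadis and Kankanala (2026) give Hellinger rates for Gaussian means. Our concentration lemmata follow the standard arguments of Wong and Shen (1995), Ghosal and van der Vaart (2001) and Zhang (2009). We also borrow Ehrenpreis's cutoff functions (Hörmander, 1983, §1.4) and the random walk expansion in Chebyshev polynomials (Carne, 1985; Sachdeva and Vishnoi, 2014). To our knowledge, their use to prove domination by a posterior predictive law is new.

## 3 Relative calibration: Assumptions and sampling frames

Let $V\subset\mathcal V$ be a compact set containing the true nuisance parameters. It need not be known to the analyst. We write $\mathcal P(V)$ for the probability measures on $V$.

**Assumption 1 (Exponential family).** The set $\mathcal V\subset\mathbb R^d$ is open. After a one-to-one recoding, $U_i\in\mathbb R^d$ has density $p(u\mid\nu)=e^{\nu^\top u-B(\nu)}$ with respect to a measure $\lambda$. Under the null, $(T_i,U_i)$ is distributed as a fixed function of a variable $X$ with density $e^{\nu^\top s(x)-A(\nu)}$ with respect to some measure.

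**Assumption 2 (Prior).** Under $\Pi$, $G\mid c\sim{\rm DP}(c,G_0)$, where $c>0$ is fixed or has a proper hyperprior. The base measure $G_0$ has a Lebesgue density that is bounded away from zero on a neighborhood of $V$.

**Assumption 3 (Nuisance parameter statistics).** One of the following holds.

- *Gamma type:* $\lambda(du)\ge e^{-C|u|}du$ on $\{u\in\Gamma:|u|\ge1\}$, for some $C$ and some nonempty open cone $\Gamma$.
- *Gaussian type:* $\mathcal V=\mathbb R$, $U_i\sim{\rm N}(\nu_i,1)$, $A(\nu)=\gamma\nu^2/2$ for some $\gamma>0$, and $G_0$ is normal.

The main example of Gamma type is the normal means problem with $K\ge2$ replicates. Here we observe, independently,
$$
T_i\sim{\rm N}(\sqrt K\theta_i,\sigma_i^2),\qquad S_i^2\sim\sigma_i^2\chi^2_{K-1}/(K-1), \tag{4}
$$
and $\theta_0=0$. Take $\nu=\sigma^{-2}$, $U=-(K-1)S^2/2$, $s=U-T^2/2$, and $\lambda(du)=|u|^{(K-3)/2}du$ on $u<0$. Any fixed inverse-$\chi^2$ base measure for $\sigma^2$ satisfies Assumption 2 for every $V$.

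The two-sample problem with unequal variances is also of Gamma type, with $\nu$ the pair of precisions. So is testing a $p$-variate normal mean from $K>p$ replicates, with $\nu$ the precision matrix and $-2U$ the scatter matrix. The Gaussian type covers the sham-control model of IM when the known variances are common to all units.

### 3.1 Domination by the posterior mean

When $\nu\sim G$, the density of $X$ is $M_G(s(x))$, where
$$
M_G(s):=\int e^{s^\top\nu-A(\nu)}\,G(d\nu).
$$
We therefore want $M_{G^\star}(s)\le(1+o(1))M_{\widehat G_i}(s)$ for every $s$.

The posterior mean retains a polynomially small multiple of $G_0$, which settles the range $|s|\ge L\log n$ for a large $L$. In the Gamma case, the data directly determine $M_{G^\star}(s)$ only for $|s|$ up to a smaller multiple of $\log n$. We bridge the gap by bounding the exponential from below by a polynomial whose degree is low enough for its integral to be estimable.

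This argument needs some mass near each true parameter. Given $H\in\mathcal P(V)$ and constants $\kappa,\delta>0$, define in the Gamma case
$$
V^\circ:=\{v\in V:\ H(\{\nu:|\nu-v|\le\delta\})\ge n^{-\kappa}\}. \tag{5}
$$
In the Gaussian case put $V^\circ:=V$. The set $V^\circ$ is closed. Let $H^\circ$ be the unnormalized restriction of $H$ to it.

**Theorem 4 (Domination).** Under Assumptions 1–3, there are positive constants $\kappa,\delta,C,n_0$, depending only on the model, $\Pi$ and $V$, with the following property. Let $n\ge n_0$, let $\nu_j\sim H_j\in\mathcal P(V)$ be independent, and put $H=n^{-1}\sum_jH_j$. For each $i$, there is an event $\mathcal E_i$, determined by $(U_j)_{j\ne i}$ and of probability at least $1-e^{-\sqrt n}$, on which:

(a) $Q_{H^\circ}\le(1+n^{-2\kappa})\,Q_{\widehat G_i}$ as measures;

(b) $Q_v\le n^{3\kappa}Q_{\widehat G_i}$ for all $v\in V^\circ$;

(c) ${\rm TV}(F_{\widehat G_i},F_H)\le n^{-7\kappa}$.

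In addition, almost surely:

(d) $Q_v\le n^CQ_{\widehat G_i}$ for all $v\in V$.

We keep these values of $\kappa$ and $\delta$ below.

### 3.2 Empirical Bayes frame

Given the other units, $P_i$ is a valid p-value under $Q_{\widehat G_i}$. Domination transfers this validity to $Q_{G^\star}$, with the same factor at every level.

**Theorem 5 (Relative calibration in the empirical Bayes frame).** Suppose Assumptions 1–3 hold and $\nu_i\overset{\rm iid}{\sim}G^\star\in\mathcal P(V)$. There is $n_1$ such that for all $n\ge n_1$, all primary parameters and all $i\in\mathcal H_0$,
$$
\mathbb P[P_i\le\alpha]\le(1+n^{-\kappa})\,\alpha\qquad\text{for all }\alpha\in[0,1]. \tag{6}
$$
Moreover:

(a) There is $\rho_i=\rho_i(U_1,\dots,U_n)$ with $\mathbb E[\rho_i]\le1+n^{-\kappa}$ and $\mathbb P[P_i\le\alpha\mid U_1,\dots,U_n]\le\rho_i\alpha$ for all $\alpha$.

(b) If the null law of $T_i$ given $(U_i,\nu_i)$ is continuous, then $P_i$ has a density bounded by $1+n^{-\kappa}$. In particular, its law is within $n^{-\kappa}$ of ${\rm Unif}[0,1]$ in total variation.

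Part (b) implies the first statement in (3). The threshold $n_1$ depends on $G^\star$ only through the infimum of the masses of $\delta$-balls centered in its support. In the Gaussian case it does not depend on $G^\star$.

**Corollary 6 (FDR control for arbitrary signals).** In the setting of Theorem 5, BH at level $q$ satisfies ${\rm FDR}\le(1+n^{-\kappa})\,q\,|\mathcal H_0|/n$.

*Proof.* Given $U_1,\dots,U_n$, the p-values are independent. Let $R_i$ be the number of rejections when $P_i$ is replaced by $0$. By the usual leave-one-out identity and Theorem 5(a),
$$
{\rm FDR}=\sum_{i\in\mathcal H_0}\mathbb E\left[\frac{\mathbf 1(P_i\le qR_i/n)}{R_i}\right]\le\frac qn\sum_{i\in\mathcal H_0}\mathbb E[\rho_i].\qquad\square
$$

### 3.3 Frequentist frame: compound p-values

Now fix $\nu_1,\dots,\nu_n\in V$ and let $H$ be their empirical distribution. Call the units in $\mathcal I:=\{i:\nu_i\notin V^\circ\}$ *isolated*. In the Gamma case, these are the units with fewer than $n^{1-\kappa}$ parameters within distance $\delta$ of their own.

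**Theorem 7 (Relative calibration in the frequentist frame).** Under Assumptions 1–3, there are $C$ and $n_2$ such that for all $n\ge n_2$, all $\nu_1,\dots,\nu_n\in V$ and all primary parameters, $|\mathcal I|\le Cn^{1-\kappa}$ and
$$
\frac1n\sum_{i\in\mathcal H_0\setminus\mathcal I}\mathbb P[P_i\le\alpha]\le(1+n^{-\kappa})\,\alpha\qquad\text{for all }\alpha\in[0,1].
$$

Bounding the isolated terms by one gives the second statement in (3), with error $O(n^{-\kappa})$ uniformly over configurations.

The set $\mathcal I$ is always empty in the Gaussian case. In the Gamma case, the strong law shows that it is eventually empty for almost every iid sequence from any $G^\star\in\mathcal P(V)$. When it is empty, the $(1+n^{-\kappa})P_i$ are exact compound p-values, and Bonferroni's method at level $q$ has familywise error rate at most $(1+n^{-\kappa})q$.

## 4 Normal means with unknown variances

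We now specialize to (4). We first show why the base measure has to reach beyond the true parameters.

**Proposition 8 (Failure of relative calibration).** Fix $n$ and $i\in\mathcal H_0$, and let all variances equal $1$. Let $\widetilde G=\widetilde G(U_1,\dots,U_n)$ be a distribution that, with positive probability, is concentrated on $\{\sigma^2<1\}$. Then
$$
\lim_{\alpha\downarrow0}\ \mathbb P[P^{\rm or}(T_i,U_i,\widetilde G)\le\alpha]/\alpha=\infty.
$$

*Proof.* Condition on $U_1,\dots,U_n$ in the stated event. By dominated convergence, $P^{\rm or}(t,U_i,\widetilde G)/\{2\Phi(-t)\}\to0$ as $t\to\infty$. The level-$\alpha$ critical value $t_\alpha$ diverges as $\alpha\downarrow0$, so $2\Phi(-t_\alpha)/\alpha\to\infty$. Apply Fatou's lemma. $\square$

The proposition applies to a Dirichlet process with uniform base measure on $\sigma^2\in[1/2,1]$. That example meets the hypotheses of IM, Theorem 10, with consistency given by Datta (1991). It also applies to the NPMLE, which is supported on $\sigma^2\le\max_jS_j^2$. Hence (6) distinguishes posterior averaging from this plug-in rule. The proposition concerns $\alpha\downarrow0$ for fixed $n$ and makes no claim about levels of order $1/n$.

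We next turn to explicit rates. Write $f_G$ for the $\lambda$-density of $F_G$, and put $\mathfrak H^2(G,H)=\int(\sqrt{f_G}-\sqrt{f_H})^2d\lambda$. The key observation is that every rejection region of $P^{\rm or}$ has, for all $\sigma^2$, the same null probability as a randomized test based on $S^2$ alone. Calibration therefore requires no deconvolution.

**Proposition 9 (Reduction to density estimation).** Let $K\ge3$. In the empirical Bayes frame, for any proper prior, any $G^\star$ on $(0,\infty)$ and any $i\in\mathcal H_0$,
$$
\sup_{\alpha\in[0,1]}\Big|\sqrt{\mathbb P[P_i\le\alpha]}-\sqrt\alpha\Big|\le\mathbb E[\mathfrak H^2(\widehat G_i,G^\star)]^{1/2}.
$$

**Theorem 10 (Level-dependent rates).** Let $K\ge3$ and suppose Assumption 2 holds. There is $C=C(K,\Pi,V)$ such that for all $n\ge2$ and $\alpha\in[0,1]$:

(a) In the empirical Bayes frame, for all $G^\star\in\mathcal P(V)$ and $i\in\mathcal H_0$,
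$$
|\mathbb P[P_i\le\alpha]-\alpha|\le C\bigg(\sqrt{\frac{\alpha\log^3n}{n}}+\frac{\log^3n}{n}\bigg).
$$

(b) In the frequentist frame, for all $\nu_1,\dots,\nu_n\in V$,
$$
\frac1n\sum_{i\in\mathcal H_0}\mathbb P[P_i\le\alpha]\le\alpha+C\bigg(\sqrt{\frac{\alpha\log^9n}{n}}+\frac{\log^9n}{n}\bigg).
$$

By (a), the bound (6) is asymptotically an equality whenever $\alpha\gg\log^3n/n$. Part (b) includes the isolated units.

## 5 Conclusion

In the models considered, partially Bayes p-values are asymptotically valid at all levels simultaneously, and so can be used with multiplicity corrections under any sparsity. The exponent $\kappa$ from our proof is small and not optimized. We do not cover data-dependent base measures or the Pólya tree model of IM. We also do not know whether the isolated units can be included in Theorem 7.

## A Proofs

Constants $C$ depend only on the model, $\Pi$ and $V$, and may change between occurrences. We take $n$ larger than a threshold with the same dependence.

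Let $V_\rho$ be the closed $\rho$-neighborhood of $V$. Fix $r\in(0,1/2)$ such that $V_{3r}\subset\mathcal V$, the density of $G_0$ is bounded away from zero on $V_{3r}$, and $e^{\pm A},e^{\pm B}$ extend to bounded holomorphic functions on
$$
\Omega:=\{z\in\mathbb C^d:{\rm dist}(z,V)<3r\}.
$$
This is possible because $e^A$ and $e^B$ are Laplace transforms, finite and positive on the open set $\mathcal V$. For the same reason, there is $t_0>0$ with
$$
\sup_{\nu\in V}\mathbb E_\nu[e^{t_0|U|}]\le C,\qquad \Big|\log\frac{p(u\mid\nu)}{p(u\mid\nu')}\Big|\le C|\nu-\nu'|(1+|u|)\quad(\nu,\nu'\in V_r). \tag{S1}
$$
Finally, put $\mathfrak D(G,H):=\sup_E|F_G(E)-F_H(E)|$, where $E$ ranges over products of intervals ("boxes"), and let $a:=1/(4d+4)$.

### A.1 Auxiliary lemmata

**Lemma S1.** (a) There is a constant $D$ such that $\widehat G_i\ge n^{-D}G_0$ almost surely.

(b) If $H'=\sum_{j\le J}w_j\delta_{v_j}\in\mathcal P(V)$ and $0<\eta\le r$, then
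$$
\Pi\big(f_G(u)\ge e^{-C\eta(1+|u|)}f_{H'}(u)\text{ for all }u\big)\ge e^{-CJ\log(J/\eta)}.
$$

*Proof.* Let $\pi$ be the law of $c$, and choose $0<c_1\le c_2$ with $\pi[c_1,c_2]>0$.

(a) Put $m=n-1$. Under (1), condition on $(\nu_j)_{j\ne i}$, and suppose they take $k$ distinct values. Given also $c$, the mean of $G$ is at least $cG_0/(c+m)$. The conditional law of $c$ is proportional to $c^{k-1}w(c)\pi(dc)$ (Antoniak, 1974), where
$$
w(c)=\prod_{j=1}^{m-1}(1+c/j)^{-1}\in[(em)^{-c},1].
$$
Since $c^{k-1}$ is nondecreasing, the conditional probability of $c\ge c_1$ is at least its value for $k=1$, which is at least $\pi[c_1,c_2](em)^{-c_2}$. So the conditional mean of $G$ is at least $n^{-D}G_0$. Average over the posterior of the $\nu_j$.

(b) In the stick-breaking representation $G=\sum_jW_j\delta_{\xi_j}$, require $c\in[c_1,c_2]$ and, for $j\le J$,
$$
|\xi_j-v_j|\le\eta,\qquad 0\le W_j-(1-\eta)w_j\le\eta/(2J).
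$$
Under these constraints the remaining stick always has length at least $\eta/2$. The conditional density of each $W_j$ on its interval is therefore at least $c_1(\eta/2)^{c_2}$. Each location constraint has probability at least $\eta^d/C$. Multiplying gives the probability bound, and (S1) gives the inequality for $f_G$. $\square$

**Lemma S2.** In the setting of Theorem 4, $\mathbb P[\mathfrak D(\widehat G_i,H)>n^{-a}]\le e^{-\sqrt n}$.

*Proof.* Put $m=n-1$, $\eta=m^{-1/(d+1)}$, $\varepsilon=\eta^{1/3}$, and
$$
\bar H=\frac1m\sum_{j\ne i}H_j,\qquad \mathcal L(G)=\prod_{j\ne i}\frac{f_G(U_j)}{f_{\bar H}(U_j)}.
$$
By independence and the arithmetic–geometric mean inequality, every $h\ge0$ satisfies
$$
\mathbb E\Big[\prod_{j\ne i}h(U_j)\Big]\le\Big(\int h\,dF_{\bar H}\Big)^m. \tag{S2}
$$

Let $\mathcal A$ be the event that $\sum_{j\ne i}|U_j|\le Cm$ and that the empirical measure of $(U_j)_{j\ne i}$ is within $\varepsilon$ of $F_{\bar H}$ on all boxes. Symmetrization and Sauer's lemma bound the expected maximal deviation by $C\sqrt{\log m/m}$; identical distributions are not needed. The bounded differences inequality and (S1) then give $\mathbb P[\mathcal A^c]\le e^{-m\varepsilon^2/2}+e^{-m}$.

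Round $\bar H$ to an $\eta$-net of $V$ with $J\le C\eta^{-d}=Cm\eta$ points. By (S1) and Lemma S1(b), on $\mathcal A$,
$$
\int\mathcal L\,d\Pi\ge e^{-Cm\eta\log m}\ge e^{-m\varepsilon^2/2}.
$$

If $\mathfrak D(G,\bar H)>2\varepsilon$, then some set $E$, a box or the complement of one, satisfies $F_{\bar H}(E)-F_G(E)>2\varepsilon$. Put $\psi=4\varepsilon\{\mathbf 1_E-F_G(E)-\varepsilon\}$, so that $\sum_{j\ne i}\psi(U_j)\ge0$ on $\mathcal A$. By (S2) and Hoeffding's lemma,
$$
\mathbb E[\mathbf 1_{\mathcal A}\mathcal L(G)]\le\Big(\int e^\psi dF_G\Big)^m\le e^{-2m\varepsilon^2}.
$$
Integrate over such $G$ and apply Markov's inequality. Outside an event of probability $3e^{-m\varepsilon^2/2}$, their posterior mass is at most $e^{-m\varepsilon^2/2}$, and then $\mathfrak D(\widehat G_i,\bar H)\le3\varepsilon$ by convexity. The claim follows from $\mathfrak D(\bar H,H)\le1/n$ and $m\varepsilon^2\ge m^{2/3}$. $\square$

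**Lemma S3.** In the Gamma case, there are $\beta>0$ and functions $\chi_n$ with $\mathbf 1_V\le\chi_n\le\mathbf 1_{V_{2r}}$ such that the following holds. If $G,H$ are probability measures on $\mathcal V$ with $\mathfrak D(G,H)\le n^{-a}$, then every holomorphic $g$ on $\Omega$ satisfies
$$
\Big|\int\chi_ng\,d(G-H)\Big|\le n^{-\beta}\sup_\Omega|g|.
$$

*Proof.* Assume $|g|\le1$. Let $k\ge2d$ be an integer, chosen at the end. Constants do not depend on $k$.

**Step 1: A small Laplace transform.** Choose $u_0$ with $u_0+[-4,4]^d\subset\{u\in\Gamma:|u|\ge1\}$. For $u\in k(u_0+[-3,3]^d)$, integrate over the unit cube centered at $u$. Assumption 3 and Jensen's inequality give $e^{B(\nu)}\ge e^{-Ck}e^{\nu^\top u}$ for every $\nu\in\mathcal V$. Hence
$$
\Psi(z):=\int e^{k\nu^\top(u_0+z)-B(\nu)}\,(G-H)(d\nu)
$$
is holomorphic and bounded by $e^{Ck}$ on $\{\|{\rm Re}\,z\|_\infty<3\}$. By Cauchy's estimates it is $e^{Ck}$-Lipschitz on $[-2,2]^d$.

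Let $\mu=\max_{[-1,1]^d}|\Psi|$. On some cube of side $\mu e^{-Ck}$ inside $[-2,2]^d$, the function $\Psi$ has constant sign and modulus at least $\mu/2$. For real $x$ we have $\Psi(x)=(f_G-f_H)(k(u_0+x))$. Integrating against $\lambda$ over the corresponding box gives $n^{-a}\ge e^{-Ck}\mu^{d+1}$.

The two-constants theorem (Ransford, 1995, §4.3) gives, for each $R$, a number $\vartheta(R)\in(0,1]$ with the following property. A holomorphic function bounded by $1$ on the strip $|{\rm Re}\,z|<3$, and by $\epsilon\le1$ on $[-1,1]$, is bounded by $\epsilon^{\vartheta(R)}$ on ${\rm i}[-R,R]$. Applying this in each coordinate in turn,
$$
|\Psi({\rm i}\xi)|\le e^{Ck}n^{-a\vartheta(R)^d/(d+1)}\qquad(\|\xi\|_\infty\le R). \tag{S3}
$$

**Step 2: Fourier inversion.** Let $\omega$ be a smooth probability density supported in the ball of radius $r/k$, with $\|\partial_j\omega\|_1\le Ck$. Put $\chi=\mathbf 1_{V_r}*\omega^{*k}$. Then $\mathbf 1_V\le\chi\le\mathbf 1_{V_{2r}}$. Placing each derivative on a different factor gives $|\partial_j^l\chi|\le(Ck)^l$ for $l\le k$.

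Let $\phi(\nu)=\chi(\nu)g(\nu)e^{B(\nu)-k\nu^\top u_0}$, extended by zero. Leibniz's rule and Cauchy's estimates give $|\phi|\le e^{Ck}$ and $|\partial_j^k\phi|\le e^{Ck}k^k$. Integrating by parts $k$ times,
$$
\psi(\xi):=\Big(\frac k{2\pi}\Big)^d\int\phi(\nu)e^{-{\rm i}k\xi^\top\nu}d\nu\quad\text{satisfies}\quad|\psi(\xi)|\le e^{Ck}\min(1,\|\xi\|_\infty^{-k}).
$$
By Fourier inversion and Fubini's theorem,
$$
\int\chi g\,d(G-H)=\int\psi(\xi)\Psi({\rm i}\xi)\,d\xi.
$$
The region $\|\xi\|_\infty>R$ contributes at most $e^{Ck}R^{d-k}$. Fix $R$, independent of $k$, so that this is at most $e^{-k}$. By (S3), the remaining region contributes at most $e^{Ck}n^{-a\vartheta(R)^d/(d+1)}$. Take $k=\lfloor\tau\log n\rfloor$ for a sufficiently small $\tau>0$. $\square$

**Lemma S4 (One-sided extrapolation).** In the Gamma case, for every $L>0$ there is $\beta_1>0$ such that the following holds for all large $n$. If $H\in\mathcal P(V)$, $\mathfrak D(G,H)\le n^{-a}$, $v\in V$ and $|s|\le L\log n$, then
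$$
e^{-s^\top v}M_G(s)\ \ge\ \int\min\{e^{s^\top(\nu-v)},1\}\,e^{-A(\nu)}H(d\nu)-n^{-\beta_1}. \tag{S4}
$$

*Proof.* Put $t=({\rm diam}\,V+3r)L\log n$ and $y(\nu)=1+s^\top(\nu-v)/t$. Then $|y-1|\le1$ on $\Omega$, and $e^{s^\top(\nu-v)}=e^{t(y(\nu)-1)}$.

Let $Z$ be the difference of two independent Poisson$(t/2)$ variables, and let $\mathsf T_j$ denote the Chebyshev polynomials. For $y=(w+w^{-1})/2$ we have $\mathsf T_j(y)=(w^j+w^{-j})/2$ and $\mathbb E[w^Z]=e^{t(y-1)}$. Thus $\mathbb E[\mathsf T_{|Z|}(y)]=e^{t(y-1)}$. For an integer $k\le t$, define
$$
\mathfrak p(y):=\mathbb E[\mathsf T_{|Z|}(y)\mathbf 1(|Z|\le k)],\qquad \epsilon:=\mathbb P[|Z|>k]\le2e^{-k^2/(4t)}.
$$
The tail bound follows from $\mathbb E[e^{xZ}]\le e^{tx^2}$ for $|x|\le1$. Since $|\mathsf T_j|\le1$ on $[-1,1]$ and $\mathsf T_j\ge1$ on $[1,\infty)$,
$$
\min\{e^{t(y-1)},1\}-\epsilon\ \le\ \mathfrak p(y)\ \le\ e^{t(y-1)}+\epsilon\qquad(y\ge-1). \tag{S5}
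$$

The Chebyshev recurrence gives $|\mathfrak p(y)|\le5^k$ for complex $|y|\le2$. Choose $k=\lfloor\tau\log n\rfloor$, with $\tau>0$ small enough that $k\le t$ and $5^k\le n^{\beta/2}$. Then $\epsilon$ is bounded by a negative power of $n$.

Let $g(\nu)=\mathfrak p(y(\nu))e^{-A(\nu)}$. Positivity of $G$, the upper bound in (S5), and Lemma S3 yield
$$
e^{-s^\top v}M_G(s)\ge\int\chi_ng\,dG-C\epsilon\ge\int g\,dH-Cn^{-\beta/2}-C\epsilon.
$$
The lower bound in (S5) completes the proof. $\square$

### A.2 Proof of Theorem 4

Write $G=\widehat G_i$ and $M_v=M_{\delta_v}$, and let $\mathcal E_i=\{\mathfrak D(G,H)\le n^{-a}\}$. Lemma S2 bounds its probability. A pointwise inequality between the functions $M$ implies the same inequality between the measures $Q$.

Let $v\in V$ and write $s=|s|\mathbf e$ with $|\mathbf e|=1$. The ball of radius $r$ about $v+2r\mathbf e$ lies in $V_{3r}$, and on it $s^\top\nu\ge s^\top v+r|s|$. By Lemma S1(a),
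$$
M_G(s)\ge n^{-D}M_{G_0}(s)\ge C^{-1}n^{-D}e^{r|s|}M_v(s). \tag{S6}
$$
This proves (d). From now on we work on $\mathcal E_i$.

**Gamma case.** Apply Lemma S3 to $g=p(u\mid\cdot)$. Since $\sup_\Omega|g|\le Ce^{C|u|}f_H(u)$, we obtain $f_G(u)\ge f_H(u)(1-Cn^{-\beta}e^{C|u|})$. By (S1), for some $\beta_2>0$,
$$
{\rm TV}(F_G,F_H)=\int(f_H-f_G)_+d\lambda\le\int\min(1,Cn^{-\beta}e^{C|u|})\,F_H(du)\le n^{-\beta_2}.
$$
Take $L=(D+1)/r$, the corresponding $\beta_1$ from Lemma S4, and
$$
\kappa=\min(\beta_1/5,\ \beta_2/7),\qquad\delta=\kappa/L.
$$
This proves (c).

For $|s|\ge L\log n$, (S6) gives $M_G(s)\ge M_v(s)$ for all $v\in V$, which suffices for (a) and (b). Let $|s|\le L\log n$ and $v\in V^\circ$, and call the integral in (S4) $I(v)$. By (5),
$$
I(v)\ge C^{-1}n^{-\kappa}e^{-\delta|s|}\ge C^{-1}n^{-2\kappa}.
$$
Lemma S4 therefore gives
$$
e^{-s^\top v}M_G(s)\ge(1-Cn^{-3\kappa})I(v)\ge I(v)/(1+n^{-2\kappa}).
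$$
These two displays prove (b). For (a), we may assume $V^\circ\neq\emptyset$. Choose $v$ to maximize $s^\top v$ over $V^\circ$. Then $s^\top(\nu-v)\le0$ on $V^\circ$, so $I(v)\ge e^{-s^\top v}M_{H^\circ}(s)$, which proves (a).

**Gaussian case.** Here $M_{G_0}(s)\ge C^{-1}e^{s^2/C}$ and $M_v(s)\le e^{C|s|}$. For $L$ large and $|s|\ge L\sqrt{\log n}$, we again have $M_G(s)\ge M_v(s)$ for all $v\in V$.

Let $\varphi$ be the difference of the characteristic functions of $G$ and $H$. The corresponding difference for $F_G$ and $F_H$ is $\varphi(\xi)e^{-\xi^2/2}$. Outside $[-\log n,\log n]$, both $F_G$ and $F_H$ have mass at most $2n^{-a}$. Integrating by parts inside this interval gives
$$
|\varphi(\xi)|e^{-\xi^2/2}\le C(1+|\xi|)n^{-a}\log n.
$$
Thus $|\varphi(\xi)|\le n^{-a/3}$ for $\xi^2\le a\log n$, while $|\varphi|\le2$ everywhere. By Fourier inversion, for some $\beta>0$ and all complex $|z|\le1$,
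$$
|M_G(z)-M_H(z)|=\frac1{\sqrt{2\pi\gamma}}\Big|\int e^{(z-{\rm i}\xi)^2/(2\gamma)}\varphi(\xi)\,d\xi\Big|\le C\int e^{-\xi^2/(4\gamma)}|\varphi(\xi)|\,d\xi\le n^{-\beta}.
$$
All Taylor coefficients of $M_G-M_H$ at zero are therefore bounded by $n^{-\beta}$.

Take an odd integer $k\sim\beta\log n/\log\log n$. The polynomial $\mathfrak p(x)=\sum_{j\le k}x^j/j!$ satisfies $\mathfrak p(x)\le e^x$ on all of $\mathbb R$. For $|s|\le L\sqrt{\log n}$,
$$
\begin{aligned}
M_G(s)&\ge\int\mathfrak p(s\nu)e^{-A(\nu)}G(d\nu)\\
&\ge M_H(s)-n^{-\beta}(1+|s|)^k-\frac{e^{C|s|}(C|s|)^{k+1}}{(k+1)!}\ \ge\ M_H(s)-n^{-\beta/2+o(1)}.
\end{aligned}
$$
In this range, $|\log M_H(s)|$ and $|\log M_v(s)|$ are $O(\sqrt{\log n})$. Combining the two ranges, $M_G\ge(1-n^{-\beta/3})M_H$ and $M_v\le n^{o(1)}M_G$ everywhere.

The argument holds for any $\gamma>0$. With $\gamma=1$ it gives $f_G\ge(1-n^{-\beta/3})f_H$, after decreasing $\beta$ if necessary. Taking $\kappa=\beta/21$ proves (a)–(c). $\square$

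### A.3 Proof of Theorem 5

By the conditional probability integral transform, for all $G$, all $\alpha$ and all Borel sets $E$,
$$
Q_G\big(P^{\rm or}(T,U,G)\le\alpha,\ U\in E\big)\le\alpha F_G(E). \tag{S7}
$$

By compactness, the $G^\star$-masses of $\delta$-balls centered in the support of $G^\star$ are bounded away from zero. So for $H=G^\star$ and large $n$, we have $H^\circ=G^\star$. Put $\Lambda_i=1+n^{-2\kappa}$ on $\mathcal E_i$ and $\Lambda_i=n^C$ otherwise. Theorem 4(a,d) gives
$$
Q_{G^\star}\le\Lambda_iQ_{\widehat G_i},\qquad\mathbb E[\Lambda_i]\le1+n^{-2\kappa}+n^Ce^{-\sqrt n}\le1+n^{-\kappa}.
$$

The pair $(T_i,U_i)\sim Q_{G^\star}$ is independent of $(U_j)_{j\ne i}$. By (S7), part (a) holds with $\rho_i=\Lambda_if_{\widehat G_i}(U_i)/f_{G^\star}(U_i)$, whose mean is $\mathbb E[\Lambda_i]$. Taking expectations gives (6).

In the continuous case, $P^{\rm or}(T,U,G)$ is exactly uniform under $Q_G$. Thus $\mathbb P[P_i\in E]\le\mathbb E[\Lambda_i]\,{\rm Leb}(E)$ for every Borel $E\subset[0,1]$, which is (b). $\square$

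### A.4 Proof of Theorem 7

Cover $V$ by $C$ sets of diameter at most $\delta$. Any of these sets that contains an isolated unit contains fewer than $n^{1-\kappa}$ units. Hence $|\mathcal I|\le Cn^{1-\kappa}$, and in particular $H^\circ\ne0$.

The rejection regions vary with $i$, so we compare them with one deterministic region. Put $\varepsilon=n^{-2\kappa}$ and
$$
R^\star:=\{(t,u):\ P^{\rm or}(t,u,H^\circ)f_{H^\circ}(u)\le(1+\varepsilon)^2\alpha f_H(u)\}.
$$
Conditioning on $U$ gives
$$
\frac1n\sum_{i\notin\mathcal I}Q_{\nu_i}(R^\star)=Q_{H^\circ}(R^\star)\le\int(1+\varepsilon)^2\alpha f_H\,d\lambda=(1+\varepsilon)^2\alpha. \tag{S8}
$$

Fix $i\in\mathcal H_0\setminus\mathcal I$ and condition on $(U_j)_{j\ne i}$. Write $G=\widehat G_i$ and
$$
R=\{P^{\rm or}(\cdot,\cdot,G)\le\alpha\},\qquad E=\{u:f_G(u)>(1+\varepsilon)f_H(u)\}.
$$
Off $\mathcal E_i$, Theorem 4(d) and (S7) give $Q_{\nu_i}(R)\le n^C\alpha$.

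On $\mathcal E_i$, Theorem 4(c) gives $F_G(E)\le2\varepsilon^{-1}n^{-7\kappa}$. By Theorem 4(b) and (S7),
$$
Q_{\nu_i}(R\cap\{U\in E\})\le n^{3\kappa}\alpha F_G(E)\le2\varepsilon\alpha.
$$
Theorem 4(a) implies that, for $\lambda$-almost every $u$,
$$
P^{\rm or}(t,u,H^\circ)f_{H^\circ}(u)\le(1+\varepsilon)P^{\rm or}(t,u,G)f_G(u).
$$
This holds first for rational $t$, and then for all $t$ by left continuity in $|t|$. So $R\cap\{U\notin E\}\subset R^\star$ up to a null set. Altogether,
$$
\mathbb P[P_i\le\alpha]\le Q_{\nu_i}(R^\star)+(2\varepsilon+n^Ce^{-\sqrt n})\alpha.
$$
Sum over $i$ and use (S8). $\square$

### A.5 Proof of Proposition 9

Put $b=(K-1)/2\ge1$. We use $Y=-U$ in place of $U$. Its Lebesgue density is
$$
g_G(y)=\frac1{\Gamma(b)}\int\nu^by^{b-1}e^{-\nu y}\,G(d\nu).
$$
Craig's (1991) formula states that $2\Phi(-x)=\mathbb E[e^{-x^2/(2\sin^2\Theta)}]$ for $x\ge0$, with $\Theta\sim{\rm Unif}(0,\pi/2)$. Let $t(\cdot)\ge0$ be nondecreasing and put $z(y)=y+t(y)^2/(2\sin^2\Theta)$. Then
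$$
P^{\rm or}(t(y),y,G)\,g_G(y)=\mathbb E\big[(y/z(y))^{b-1}g_G(z(y))\big]. \tag{S9}
$$
This is a form of the Tweedie-type formula of Ignatiadis and Sen (2025). We integrate it along the boundary $t(\cdot)$.

For $y'>y$ we have $z(y')-z(y)\ge y'-y$. The image of Lebesgue measure under $z$ is therefore dominated by Lebesgue measure. Since also $(y/z(y))^{b-1}\le1$, there is a function $h$ with values in $[0,1]$ such that
$$
\int\mathbb E\big[(y/z(y))^{b-1}g(z(y))\big]dy=\int hg\qquad\text{for all measurable }g\ge0. \tag{S10}
$$
In particular, $Q_G(|T|\ge t(Y))=\int hg_G$ for every $G$.

For $\alpha\in(0,1)$, let $t_G(y)>0$ solve $P^{\rm or}(t,y,G)=\alpha$. It is nondecreasing, because
$$
\partial_yP^{\rm or}(t,y,G)=-{\rm Cov}_G\big(2\Phi(-t\sqrt\nu),\nu\mid Y=y\big)\ge0.
$$
Let $h$ correspond to $t_{\widehat G_i}$. Then $\int hg_{\widehat G_i}=\alpha$ and $\mathbb E[\int hg_{G^\star}]=\mathbb P[P_i\le\alpha]$. Apply the triangle inequality in $L^2(\mathbb P\otimes dy)$ to $\sqrt{hg_{G^\star}}$ and $\sqrt{hg_{\widehat G_i}}$, and use $h\le1$. The levels $\alpha\in\{0,1\}$ are trivial. $\square$

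### A.6 Proof of Theorem 10

We use the setting of Theorem 4, which includes both frames, and the notation $m,\bar H,\mathcal L$ of Lemma S2. Small $n$ are absorbed into the constant. Choose $C_1$ so that $I_n=[n^{-C_1},C_1\log n]$ satisfies $\mathbb P_\nu[Y\notin I_n]\le n^{-2}$ for all $\nu\in V$.

**Step 1: Polynomial approximation.** For every $G$ on $(0,\infty)$ and $y\in I_n$, the function $g_G$ is holomorphic and bounded by $C/y\le Cn^{C_1}$ on the disc $|z-y|\le y/2$. On $[y,5y/4]$ it is therefore within $n^{-4}$ of a polynomial in $2(z-y)/y$ of degree $O(\log n)$, with coefficients bounded by $Cn^{C_1}$.

Cover $I_n$ by $O(\log n)$ such intervals and round the coefficients to multiples of $n^{-4}$. This divides all $G$ into at most $e^{C\log^3n}$ classes, within which the densities differ by at most $n^{-3}$ on $I_n$.

**Step 2: Hellinger rate.** By Carathéodory's theorem, some $H'\in\mathcal P(V)$ with at most $J+1$ atoms has the same integrals of $\nu^{b+j}$, $0\le j<J$, as $\bar H$. Take $J=\lceil C_2\log n\rceil$ with $C_2$ large. The Taylor remainder of $e^{-\nu y}$ is at most $(C\log n)^J/J!$ for $\nu\in V$ and $y\in I_n$, whereas $e^{-\nu y}\ge n^{-C}$ there. So $g_{H'}\ge(1-1/n)g_{\bar H}$ on $I_n$. Lemma S1(b) with $\eta=1/n$ now gives $\int\mathcal L\,d\Pi\ge e^{-C\log^2n}$ whenever all $Y_j$, $j\ne i$, lie in $I_n$.

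Put $\varepsilon^2=C_3\log^3n/n$. If a class contains some $G'$ with $\mathfrak H(G',\bar H)\ge\varepsilon$, then $\bar g=(g_{G'}+n^{-3})\mathbf 1_{I_n}$ bounds all its densities on $I_n$, and $\int\sqrt{\bar gg_{\bar H}}\le1-\varepsilon^2/3$. By (S2) with $\sqrt{\bar g/g_{\bar H}}$ and Markov's inequality,
$$
\mathbb P\Big[\prod_{j\ne i}\frac{\bar g(Y_j)}{g_{\bar H}(Y_j)}>e^{-m\varepsilon^2/3}\Big]\le e^{-m\varepsilon^2/6}.
$$
For $C_3$ large, a union bound shows that, with probability at least $1-2/n$, the posterior mass of $\{\mathfrak H(G,\bar H)\ge\varepsilon\}$ is at most $1/n$. Since $\mathfrak H^2$ is convex and $\mathfrak H^2(\bar H,H)\le2/n$,
$$
\mathbb P[\widehat G_i\notin\mathcal G]\le2/n,\qquad\mathcal G:=\{G:\mathfrak H(G,H)\le2\varepsilon\}. \tag{S11}
$$
Together with Proposition 9, this proves (a).

**Step 3: An envelope.** Let $w(y)=\sup_{G\in\mathcal G}|g_G(y)-g_H(y)|$. We claim that, with $\Delta=C\varepsilon\log^3n$,
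$$
\int_{I_n}hw\le\Delta\Big(\int hg_H\Big)^{1/2}+\Delta^2\qquad\text{for all measurable }0\le h\le1. \tag{S12}
$$
Split $I_n$ into $O(\log^2n)$ intervals $E$ whose endpoints have ratio at most $1+1/\log n$. On each, $g_H$ varies by a bounded factor. By Cauchy–Schwarz, every $G\in\mathcal G$ satisfies
$$
\int_E|g_G-g_H|\le4\varepsilon\Big(\int_Eg_H\Big)^{1/2}+4\varepsilon^2.
$$
Markov's inequality for derivatives implies that a polynomial $\mathfrak p$ of degree at most $N\ge1$ satisfies $|E|\sup_E|\mathfrak p|\le CN^2\int_E|\mathfrak p|$. Let $\bar h_E\le1$ be the average of $h$ on $E$. Using Step 1,
$$
\int_Ehw\le C\log^2n\ \bar h_E\Big\{\varepsilon\Big(\int_Eg_H\Big)^{1/2}+\varepsilon^2\Big\}\le C\log^2n\,\Big\{\varepsilon\Big(\int_Ehg_H\Big)^{1/2}+\varepsilon^2\Big\}.
$$
Summing over $E$ and applying Cauchy–Schwarz proves (S12).

**Step 4: A common rejection region.** Fix $\alpha\in(0,1)$ and $\zeta>0$. The function $t(y)=\zeta+\inf_{G\in\mathcal G}t_G(y)$ is deterministic and nondecreasing. Let $h$ be as in (S10), and put $x=Q_H(|T|\ge t(Y))=\int hg_H$.

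For each $y\in I_n$, some $G\in\mathcal G$ satisfies
$$
P^{\rm or}(t(y),y,G)g_G(y)\le\alpha g_G(y)\le\alpha\{g_H(y)+w(y)\}.
$$
Every $G\in\mathcal G$ also satisfies $g_H\le g_G+w\mathbf 1_{I_n}+g_H\mathbf 1_{I_n^c}$. Insert both bounds into (S9) for $H$, and integrate over $y\in I_n$ using (S10). The values $y\notin I_n$ contribute at most $n^{-2}$. Applying (S12) to $h$ and to the constant function $\alpha$,
$$
x\le\alpha+\int_{I_n}(\alpha+h)w+2n^{-2}\le\alpha+\Delta\sqrt\alpha+\Delta\sqrt x+3\Delta^2.
$$
Hence $\sqrt x\le\sqrt\alpha+3\Delta$. Letting $\zeta\downarrow0$ and using (S11),
$$
\frac1n\sum_{i\in\mathcal H_0}\mathbb P[P_i\le\alpha]\le Q_H\Big(|T|\ge\inf_{G\in\mathcal G}t_G(Y)\Big)+\frac2n\le(\sqrt\alpha+3\Delta)^2+\frac2n.
$$
Since $\Delta^2=C\log^9n/n$, this proves (b). $\square$
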